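# Separating cost learning from planning in automatic model training

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-aware hyperparameter optimisation has to learn running times while paying for them. The Bayes-optimal strategy does this by dynamic programming over joint beliefs about score and cost. We show that the belief about cost can be removed from the dynamic programme, and we determine the resulting worst-case loss up to logarithmic terms.

We assume finitely many configurations, independent score and cost models, and a running time that is a known function of a linear combination of $K$ basis functions plus Gaussian noise. Subject to mild moment conditions, the score model and both priors are arbitrary. Our algorithm alternates pilot runs, chosen without looking at any score, with calls to a solver for the known-cost problem with an option to quit. With an exact solver, its expected regret plus cost is within a factor $O(K\ln(eIN)+I)$ of the best strategy that uses at most $N$ training runs. Here $I$ is logarithmic in the ratio between the loss of a default run and the price of the cheapest run.

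Under the randomised Exponential Time Hypothesis, every polynomial-time algorithm loses a factor $\Omega(K)$, even when the known-cost problem is easy. For bounded scores, a single pilot recovers the optimal loss up to $\varepsilon$, not counting the pilot's own price. That price is worst-case optimal up to a factor $O(\ln(eN))$.

## 1 Introduction

The time needed to train a model can vary by orders of magnitude with its hyperparameters, and it is rarely known in advance. A tuning procedure that cares about its bill must therefore learn a cost map along with the score map. The two tasks interact. A run with a hopeless score may be worth making because its duration shows which promising runs are affordable. Those runs may in turn show that others are affordable.

Cironis, Palczewski and Aivaliotis [7] captured this interaction in their AutoBCT framework, a problem of control and stopping whose state contains one Kalman filter for the score and another for the cost. Most theory of sequential search, by contrast, treats costs as known. The aim of this paper is to find out how much harder the problem with unknown costs is. We compare with the Bayes-optimal strategy itself and take no limits, so the results cover the short tuning sessions for which AutoBCT was designed.

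### 1.1 Main contribution

A strategy chooses hyperparameters $u_0,u_1,\dots$ from a finite set and stops after $\tau$ epochs. Its loss is

$$R(\pi)=E\Big[H^*-H(u_{\tau-1})+\gamma\sum_{n=1}^{\tau}\ell(t_n)\Big].\tag{1}$$

Here $H$ is the true score, $H^*$ is its maximum or another upper bound, and $\ell(t_n)$ is the running time of epoch $n$. The variable $t_n$ is linear in $K$ unknown coefficients and has Gaussian noise of known variance. The coefficients are independent of the scores. Minimising (1) is equivalent to maximising the objective of [7]. We write $R_N$ for the optimal loss with at most $N$ epochs.

Our main result is a reduction. Suppose that the known-cost problem, extended by an option to quit for a fixed penalty, can be solved within a factor $\rho$. Theorem 3.3 gives a strategy for unknown costs whose loss is at most

$$6\rho\,\big(I+10K\ln(eIN)\big)\,R_N .$$

The strategy calls the solver at most $I$ times. One may take $I=\lceil 2\log_2\Gamma\rceil+1$, where $\Gamma$ is the root mean square loss of one default run divided by the smallest expected price of a run.

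There is no additive error. The number of configurations, the score model and the priors affect the factor only through $\Gamma$. Costs may be unbounded, and no run is ever interrupted.

The reduction rests on a pilot procedure that never sees a score. Its timings can be recombined into an exact simulation of the timings that any other strategy would observe. A random spending threshold makes the simulation keep pace with that strategy's expenditure, although the pilot does not know what the strategy will do.

We obtain three consequences:

- a guarantee against strategies with no limit on the number of epochs;
- a polylogarithmic factor for squared exponential Gaussian process cost models in fixed dimension;
- a polynomial-time approximation algorithm for Pandora's box with independent values and unknown, correlated opening costs.

Two lower bounds show that linear dependence on $K$ is necessary. Theorem 4.1 is unconditional and concerns the price of a pilot. Theorem 4.2 assumes the randomised Exponential Time Hypothesis and covers all polynomial-time algorithms. Both use the Gaussian cost model of [7] together with discrete score models.

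### 1.2 Related literature

Snoek et al. [15] model the logarithm of the running time by a Gaussian process and maximise expected improvement per second. Guinet et al. [8] report that low-dimensional linear models can predict cost more efficiently, which supports the setting adopted here.

The closest work to [7] is by Astudillo et al. [1]. They formulate a Markov decision process with unknown costs and a hard budget. They prove that expected improvement, with or without division by cost, has an unbounded approximation ratio, and they propose a lookahead method. Xie et al. [17] adapt Weitzman's index [16], which is optimal for known costs and independent, noiseless scores. In [18] the associated stopping rule is shown to do no worse than stopping immediately, with unknown costs replaced by their expectations.

Unknown costs also appear in bandits with knapsacks [2], where costs are bounded and regret is additive, and in asymptotic best-arm identification [12]. Work on Pandora's box with correlations [6] concerns correlated values. We know of no earlier bounded ratio against the Bayes-optimal strategy when correlated costs are learnt from noisy timings.

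Several of our tools are established. Simulating one experiment from another is the idea of Blackwell [5], developed for linear normal experiments in [9]. Volumetric spanners come from [10, 4]. Spending equally on every scale is familiar from universal restart schedules [14]. The hardness proof uses secret sharing for monotone formulas [3] and modular fingerprints, which create gaps in a similar way in [13].

### 1.3 Paper structure

Section 2 states the control problem and its known-cost counterpart. Section 3 presents the algorithm and its guarantees. Section 4 contains the lower bounds. Appendix A constructs the simulation, and Appendices B and C contain the remaining proofs.

## 2 Stochastic control problem

### 2.1 Model overview

Let $\mathcal U$ be a finite set of controls. Training with control $u_n$ produces a score reading and a timing,

$$h_{n+1}=F(\alpha,u_n,\epsilon_{n+1}),\qquad t_{n+1}=\beta^T\psi(u_n)+\sigma_T(u_n)\,\eta_{n+1}.\tag{2}$$

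The measurable function $F$, the basis functions $\psi:\mathcal U\to\mathbb R^K$ and the noise levels $\sigma_T(u)>0$ are known. The parameters $\alpha$ and $\beta$ are unknown and have known priors. We write $T(u)=\beta^T\psi(u)$.

The epoch costs $\gamma\ell(t_{n+1})$, where $\gamma>0$ and $\ell\ge0$ is measurable. The model of [7] has linear Gaussian scores, Gaussian priors and $\ell(t)=t^+$. The choice $\ell(t)=e^t$ gives log-normal running times.

The true score $H(u)$ is an integrable function of $\alpha$. Let $H^*\ge\max_uH(u)$ be another such function, and define the *shortfall*

$$D(u)=H^*-H(u)\ge0 .$$

For $H^*=\max_uH(u)$ the shortfall is the simple regret. For an accuracy and $H^*=1$ it is the error rate.

### 2.2 Technical details

The *price* of a control is the random variable

$$c(u)=\gamma\,E\big[\ell\big(T(u)+\sigma_T(u)\eta_1\big)\,\big|\,\beta\big].$$

We make two standing assumptions.

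**(A)** The objects $\alpha$, $\beta$, $(\epsilon_n)$ and $(\eta_n)$ are independent. The $\epsilon_n$ are i.i.d., and the $\eta_n$ are i.i.d. $N(0,1)$.

**(M)** We have $0<E\,c(u)<\infty$ for every $u$. There is a default control $u^\circ$ for which $Z=D(u^\circ)+c(u^\circ)$ is square integrable.

Put

$$r_0=\min_uE\,c(u),\qquad \Gamma=\|Z\|_2/r_0\ \ge 1 .$$

A strategy chooses controls and an almost surely finite stopping time $\tau\ge1$ using past observations and independent randomisation. Its expected price and its loss are

$$C(\pi)=E\sum_{n=0}^{\tau-1}c(u_n),\qquad R(\pi)=E\,D(u_{\tau-1})+C(\pi).$$

The first control is chosen without data, so $R(\pi)\ge r_0$.

Let $R_N$ be the infimum of $R(\pi)$ over strategies with $\tau\le N$, and let $R_\infty$ be the unrestricted infimum. In terms of the value functions of [7], $R_N=EH^*-V_N$ and $R_\infty=EH^*-V$.

### 2.3 The problem with known costs

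Fix a vector $\bar c\in[0,\infty)^{\mathcal U}$ and a penalty $B>0$. A *plan* starts from the prior of $\alpha$ and chooses controls using only score readings and independent randomisation. It pays $\bar c(u)$ for each run of $u$. After almost surely finitely many epochs it ends in one of two ways:

- it *accepts* the last control and pays its shortfall;
- it *quits* and pays $B$, which it may also do before the first epoch.

Let $W(\bar c,B)$ be the infimum of the expected total payment. This is a problem of control and stopping whose state is the belief about $\alpha$ alone. The vector $\bar c$ is a fixed parameter.

**Definition 2.1.** For $\rho\ge 1$, a *$\rho$-planner* is a measurable rule that returns, for each $(\bar c,B)$, a plan with expected total payment at most $\rho\,W(\bar c,B)$.

It is not enough to substitute an estimate of the cost into a known-cost solver, even if the estimate is revised after every epoch.

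**Example 2.2.** Let $\gamma=1$, $\ell(t)=t^+$, $\xi\sim N(0,1)$, $S\ge1$ and $\sigma_T\equiv1/S$. There are three controls, with known scores:

$$D(\pm)=0,\quad T(\pm)=\pm S\xi,\qquad D(0)=S,\quad T(0)=1+\xi/2 .$$

Running control $0$ estimates $\xi$ with standard error $2/S$. Following it by the control whose sign is opposite to the estimate gives a total loss of at most $6$.

On the other hand, when scores are known and prices are known and positive, an optimal strategy makes exactly one run. Every one-run strategy has true loss at least $S/\sqrt{2\pi}$. Substituting any positive price vector therefore loses an unbounded factor. This includes the posterior mean, a posterior sample and a positive optimistic estimate.

## 3 The algorithm

### 3.1 The pilot

Let $x(u)=\psi(u)/\sigma_T(u)$. We use the following result.

**Lemma 3.1** ([4, Theorem 3.6]). *Every set $A\subseteq\mathcal U$ contains controls $u^1,\dots,u^m$, with $m\le3K$, such that each $v\in A$ satisfies*

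$$x(v)=\sum_{l=1}^m a_l\,x(u^l)\quad\text{for some } a\in\mathbb R^m \text{ with } \|a\|_2\le1 .\tag{3}$$

*They can be found with polynomially many arithmetic operations.*

We call these controls a *spanner* of $A$. The empty set has an empty spanner.

> **Algorithm 1:** $\mathrm{Pilot}(B,\delta)$, for $0<\delta\le B$
>
> Perform $2N$ rounds, each consisting of these steps.
>
> 1. Let $\bar c(u)$ be the conditional expectation of $c(u)$ given all pilot rounds so far, including those of earlier calls.
> 2. Draw $\omega$ uniformly from $(0,1)$ and set $\Theta=\min(\delta/\omega,\,B)$.
> 3. Run once each control in a spanner of $\{u:\bar c(u)\le\Theta\}$. Record the timings and discard the scores.
>
> Return the vector $\bar c$, updated after the last round.

For a Gaussian prior, the Kalman filter gives the predictive mean $m$ and variance $s^2$ of a timing. Step 1 then evaluates $\gamma E\,\ell(m+s\eta_1)$, which has a closed form for both $t^+$ and $e^t$.

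Since $E\Theta=\delta\ln(eB/\delta)$, the expected price of one call is at most

$$6KN\delta\,\ln(eB/\delta).\tag{4}$$

The law of $\Theta$ is chosen so that a control with $\delta<\bar c(v)\le B$ is covered by the spanner with probability $\delta/\bar c(v)$. The expected wait for a simulated timing of $v$ is then proportional to its price. Because $\Theta$ is redrawn in every round, this accounting remains valid while the estimate $\bar c(v)$ changes.

**Theorem 3.2.** *Let $N\ge1$, $C>0$ and $\varepsilon\in(0,1)$. Run $\mathrm{Pilot}(B,B/N)$ with $B=3C/\varepsilon$, and let $\bar c$ be its output. Its expected price is at most*

$$18\,K\ln(eN)\,C/\varepsilon .$$

*For every score model with $D\le1$, and every strategy $\pi$ with $\tau\le N$ and $C(\pi)\le C$,*

$$E\,W(\bar c,1)\le R(\pi)+\varepsilon .$$

When $D\le1$, quitting for a penalty of $1$ is no better than returning an arbitrary model. So after the pilot, the costs can be frozen at their estimates with an additional loss of at most $\varepsilon$. The same pilot serves every such score model.

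### 3.2 Alternating the pilot and the planner

In general the appropriate length of the pilot is unknown and depends on the realised scores. The option to quit lets the planner ask for a longer one.

> **Algorithm 2:** Pilot and Plan
>
> *Input:* $N$, a $\rho$-planner, and an integer $I\ge1$ with $2^I\ge\Gamma^2$.
>
> For $i=1,\dots,I$:
>
> 1. Set $B_i=2^ir_0$ and $\delta_i=B_i/(IN)$.
> 2. Let $\bar c^{(i)}$ be the output of $\mathrm{Pilot}(B_i,\delta_i)$.
> 3. Execute the plan for $(\bar c^{(i)},B_i)$, starting from the prior of $\alpha$ and discarding its timings. If it accepts, stop.
>
> If all $I$ plans quit, run $u^\circ$ and stop.

The two learning tasks are fully separated: the pilot uses no scores, and the plans use no timings except through $\bar c^{(i)}$. The parameter $N$ describes the competitor, and the algorithm itself may use more than $N$ epochs.

**Theorem 3.3.** *Under (A) and (M), the loss of Algorithm 2 is at most*

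$$6\rho\,\big(I+10K\ln(eIN)\big)\,R_N .$$

*Its expected shortfall alone is at most $6\rho I R_N$.*

The algorithm makes at most $I$ calls to the planner and computes at most $2NI$ spanners.

### 3.3 Extensions

The horizon enters logarithmically, so it can be taken large enough to cover all strategies.

**Corollary 3.4.** *Let $c_0>0$ satisfy $\mathbb P(\min_uc(u)<c_0)\le\Gamma^{-2}$, and let $N\ge\Gamma^2r_0/c_0$. Then $R_N\le3R_\infty$. Consequently the loss of Algorithm 2 is at most*

$$18\rho\,\big(I+10K\ln(eIN)\big)\,R_\infty .$$

Such a $c_0$ always exists for $\ell(t)=t^+$ and for $\ell(t)=e^t$.

The linear model need only hold approximately. In the next result, prices and their conditional expectations refer to the full model, while spanners are computed from $\psi$.

**Corollary 3.5.** *Suppose that $T(u)=\beta^T\psi(u)+f(u)$, where the pair $(\beta,f)$ has any law and takes the place of $\beta$ in (A). Suppose also that $Z_*=\max_u(D(u)+c(u))$ is square integrable, and put $\Gamma_*=\|Z_*\|_2/r_0$.*

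1. *If $E\max_u|f(u)|/\sigma_T(u)\le(3\sqrt K N^3\Gamma_*^2)^{-1}$, then Theorem 3.3 holds with its bounds doubled.*
2. *Let $\mathcal U\subset[0,1]^p$ and $\sigma_T\ge\sigma>0$. Let $T$ be a Gaussian process with any mean and with covariance $S^2\exp(-|u-u'|^2/2l^2)$. Put $L=\ln\big(eN\Gamma_*(1+S/\sigma)\big)$. For suitable $\psi$ and $I$, the loss of Algorithm 2 is $O(\rho L^{p+1})R_N$, with a constant depending only on $p$ and $l$.*

When the known-cost problem is tractable, the reduction gives a complete algorithm.

**Corollary 3.6.** *Suppose that the scores $H(u)$ are independent, finitely supported and observed exactly, and that $H^*$ is constant. Let $\beta$ be Gaussian and let $\ell(t)$ be $t^+$ or $e^t$. Then Theorem 3.3 holds with $\rho=2$. The number of operations, counting evaluations of standard functions, is polynomial in $|\mathcal U|$, $K$, $N$, $I$ and the support sizes.*

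## 4 Lower bounds

The price of the pilot in Theorem 3.2 has the right dependence on $K$, $C$ and $\varepsilon$.

**Theorem 4.1.** *Let $K\ge2$ and $0<C\le\varepsilon\le1/4$. There is an instance with Gaussian $\beta$, $\ell(t)=t^+$ and $D\in\{0,1\}$, and a strategy $\pi$ with $\tau\le3$ and $C(\pi)\le C$, with the following property.*

*Consider any procedure that chooses controls and stops without using scores, and let $\bar c$ be the posterior mean price when it stops. If $E\,W(\bar c,1)\le R(\pi)+\varepsilon$, then its expected price is at least $(K-1)C/(16\varepsilon)$.*

One might hope to avoid the factor $K$ by letting scores and timings inform each other. The next theorem rules this out for efficient algorithms.

The randomised Exponential Time Hypothesis states that, for some $\theta>0$, no bounded-error randomised algorithm decides 3-SAT on $n$ variables in time $O(2^{\theta n})$. An algorithm implements a strategy by reading a description of the instance and as many binary digits of each observation as it wishes. Only its own computation counts as running time.

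**Theorem 4.2.** *Assume the randomised Exponential Time Hypothesis. For every $A\ge1$ there are an integer $r$ and a family of instances, with $K$ unbounded and $N=K^{r+2}$, such that:*

1. *$\beta$ is Gaussian, $\ell(t)=t^+$, $\Gamma\le K+1$, and the score model is discrete;*
2. *an exact planner runs in polynomial time;*
3. *no randomised algorithm with expected running time $O(\mathrm{size}^A)$ achieves loss at most $\frac{K}{100r}R_N$ on every instance of the family.*

On these instances Theorem 3.3 gives a factor $O(rK\ln K)$. For fixed $A$, the two bounds therefore differ by a factor of order $\ln K$.

We do not know whether the logarithmic terms in Theorem 3.3 are necessary. Our results also do not cover hard deadlines or dependence between $\alpha$ and $\beta$.

# Appendices

## A Dynamics of the simulated strategy

**Lemma A.1.** *Let $I\ge1$, $b>0$, $B_i=2^ib$ and $\delta_i=B_i/(IN)$. Call $\mathrm{Pilot}(B_i,\delta_i)$ for $i=1,\dots,I$ in turn, with outputs $\bar c^{(i)}$. For every strategy $\pi$ with $\tau\le N$ there are numbers $q_1,\dots,q_I\ge0$ such that*

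$$E\,W(\bar c^{(i)},B)\le R(\pi)+Bq_i\quad\text{for all } i \text{ and all } B>0,\tag{5}$$

$$\sum_{i=1}^IB_iq_i\le3I\,C(\pi).\tag{6}$$

*Proof.* Number the rounds $n=1,\dots,2NI$, and call the rounds of the $i$-th call *phase $i$*. Let $\mathcal G_n$ be generated by the uniform variables and timings of the first $n$ rounds. Put $\bar c_n(u)=E[c(u)\mid\mathcal G_n]$, so that $\bar c^{(i)}=\bar c_{2Ni}$.

**Step 1: construction.** We run a copy of $\pi$, called the *shadow*, alongside the pilot. It has no effect on the pilot.

If the shadow has not stopped before round $n$, it has a pending request $v_n\in\mathcal U$. The request is *served* in round $n$ if $\bar c_{n-1}(v_n)\le\Theta_n$. Otherwise it remains pending.

Suppose it is served. Let $u^1,\dots,u^m$ be the spanner of that round and $t^1,\dots,t^m$ its timings. Choose $a$ satisfying (3) for $v_n$ by a fixed rule. The shadow receives a score reading generated from $\alpha$ with its own fresh noise, together with the timing

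$$\tilde t=\sigma_T(v_n)\Big(\sum_{l}a_l\frac{t^l}{\sigma_T(u^l)}+\sqrt{1-\|a\|_2^2}\;\zeta_n\Big).\tag{7}$$

Here the $\zeta_n$ are independent standard normal variables. The shadow then stops or makes its next request, as $\pi$ prescribes.

If the shadow is still active after the last round, we complete its run with fresh observations from (2). Let $\tilde C$ be the sum of the prices $c(v)$ over all requests of the completed run, and let $\tilde D$ be its final shortfall.

**Step 2: the shadow has the law of $\pi$.** By (3),

$$\frac{\tilde t-T(v_n)}{\sigma_T(v_n)}=\sum_la_l\eta^l+\sqrt{1-\|a\|_2^2}\;\zeta_n,$$

where the $\eta^l$ are the timing errors of round $n$.

Condition on $\alpha$, $\beta$, the shadow's score noise, the randomisation of $\pi$, all earlier rounds, $\zeta_1,\dots,\zeta_{n-1}$ and $\omega_n$. This determines $v_n$ and $a$. It also determines the event that the $j$-th request is served in round $n$, and on that event it determines the shadow's earlier timing errors. Under this conditioning, the right-hand side is $N(0,1)$.

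Sum over $n$, and include the case in which the $j$-th request is answered after the last round. It follows that the shadow's standardised timing errors are successive independent $N(0,1)$ variables, independent of $\alpha$, $\beta$, its score noise and the randomisation of $\pi$. Hence

$$E\tilde C=C(\pi),\qquad E[\tilde C+\tilde D]=R(\pi).\tag{8}$$

**Step 3: waiting times.** Let $\Xi$ consist of $\alpha$, the shadow's score noise, the randomisation of $\pi$ and all the $\zeta_n$. It is independent of $\beta$ and the pilot taken together. With $\mathcal H_n=\mathcal G_n\vee\sigma(\Xi)$, we therefore have

$$E[c(u)\mid\mathcal H_n]=\bar c_n(u).\tag{9}$$

The request $v_n$ is $\mathcal H_{n-1}$-measurable, and $\omega_n$ is independent of $\mathcal H_{n-1}\vee\sigma(\beta)$.

A round $n$ of phase $i$ with a pending request is called

- *cheap* if $\bar c_{n-1}(v_n)\le\delta_i$;
- *moderate* if $\delta_i<\bar c_{n-1}(v_n)\le B_i$;
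- *blocked* if $\bar c_{n-1}(v_n)>B_i$.

In a cheap round the request is always served. In a moderate round it is served exactly when $\omega_n\le\delta_i/\bar c_{n-1}(v_n)$. By (9),

$$E\big[c(v_n)\,1_{\{n\text{ moderate and served}\}}\big]=\delta_i\,\mathbb P(n\text{ moderate}).$$

Let $Y$ be the sum, over all moderate rounds, of the value $\delta_i$ of their phase. Each request is served at most once, so summing over $n$ gives

$$EY\le E\tilde C.\tag{10}$$

Let $G_i$ be the event that phase $i$ has a blocked round, and let $\nu$ be the first such round. The event $\{\nu=n\}$ belongs to $\mathcal H_{n-1}$, and $v_\nu$ is one of the requests of the completed run. By (9),

$$B_i\,\mathbb P(G_i)\le E\big[\bar c_{\nu-1}(v_\nu)1_{G_i}\big]=E\big[c(v_\nu)1_{G_i}\big]\le E\tilde C.\tag{11}$$

Define $q_i$ as the probability that the shadow has not stopped by the end of phase $i$. On that event all $2N$ rounds of the phase have a pending request, and fewer than $N$ of them are cheap because $\tau\le N$. So either $G_i$ occurs or at least $N$ rounds of the phase are moderate. In the second case $Y\ge N\delta_i=B_i/I$. Thus

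$$q_i\le\mathbb P(G_i)+\mathbb P(IY\ge B_i).$$

Since the $B_i$ double, $\sum_iB_i1_{\{IY\ge B_i\}}\le2IY$. Together with (10) and (11), this gives $\sum_iB_iq_i\le3I\,E\tilde C$. By (8), this is (6).

**Step 4: the shadow as a plan.** Fix the pilot record $\mathcal G_{2Ni}$. Conditionally on it, $\alpha$ still has its prior law.

Consider the following plan. It draws its own variables $\zeta_n$ and follows the shadow through rounds $1,\dots,2Ni$. Whenever a request is served, it runs that control to obtain a score reading and computes the timing from the record by (7). It accepts if the shadow stops, and quits otherwise. Since the record is fixed, this plan uses only scores and independent randomisation.

The controls it runs are $\mathcal H_{2Ni}$-measurable. By (9), their expected total price under $\bar c^{(i)}$ equals their expected total price under $c$, which is at most $E\tilde C$. Its expected terminal payment is at most $E\tilde D+Bq_i$. For each record, $W(\bar c^{(i)},B)$ is at most the conditional expected payment of this plan. Averaging over the record and using (8) proves (5). ∎

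## B Proofs of the upper bounds

### Proof of Theorem 3.2

The bound on the price is (4) with $\delta=B/N$. Apply Lemma A.1 with $I=1$ and $B_1=3C/\varepsilon$. By (6), $q_1\le\varepsilon$. Now use (5) with penalty $1$. ∎

### Proof of Theorem 3.3

Fix $\pi$ with $\tau\le N$, and write $R=R(\pi)\ge r_0$ and $\lambda=\ln(eIN)$. Lemma A.1 gives

$$\sum_{i=1}^IE\,W(\bar c^{(i)},B_i)\le4IR.\tag{12}$$

Construct all $I$ pilot phases and all $I$ executions of plans on one probability space, whether or not the algorithm reaches them. Each uses its own noise. Let $Q_i$ be the event that the $i$-th plan quits. Let $X_i$ be the true price of its runs, plus its shortfall if it accepts.

Let $\Xi'$ consist of $\alpha$ and the score noise and randomisation of all the plans. It is independent of $\beta$ and the pilot taken together, so

$$E[c(u)\mid\mathcal G_n,\Xi']=\bar c_n(u).\tag{13}$$

The controls of the $i$-th plan and the event $Q_i$ are determined by $\mathcal G_{2Ni}$ and $\Xi'$. Given $\mathcal G_{2Ni}$, the parameter $\alpha$ has its prior law. Definition 2.1, (13) and (12) therefore give

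$$\sum_{i=1}^I\big(EX_i+B_i\,\mathbb P(Q_i)\big)\le4\rho IR.\tag{14}$$

The loss of the algorithm has three parts.

*Plans.* Since $X_i\ge0$, the plans that are actually executed contribute at most $\sum_iEX_i\le4\rho IR$.

*Pilots.* By (4), the first phase has expected price at most $6K\lambda B_1/I\le12K\lambda R$.

Phase $i+1$ is executed only on $Q_i$. For a round $n$ of that phase, $\omega_n$ is independent of $(\mathcal G_{n-1},\Xi',\beta)$. By (13), the expected price of the round on $Q_i$ is at most $3K\,\mathbb P(Q_i)\,E\Theta_n$. The later phases therefore contribute at most

$$\sum_{i=1}^{I-1}\frac{6K\lambda B_{i+1}}{I}\,\mathbb P(Q_i)=\frac{12K\lambda}{I}\sum_{i=1}^{I-1}B_i\,\mathbb P(Q_i)\le48\rho K\lambda R .$$

*Default run.* By (14) and $B_I\ge\Gamma^2r_0$, we have $\mathbb P(Q_I)\le4\rho IR/(\Gamma^2r_0)$. The Cauchy–Schwarz inequality gives

$$E[Z1_{Q_I}]\le\Gamma r_0\sqrt{\mathbb P(Q_I)}\le2\sqrt{\rho IRr_0}\le2\rho IR .$$

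The three parts sum to at most $\rho(6I+60K\lambda)R$. Only the first and third contain any shortfall. Taking the infimum over $\pi$ proves both claims. ∎

### Proof of Corollary 3.4

Let $\pi$ be any strategy. Modify it so that, if it has not stopped after $N-1$ epochs, it runs $u^\circ$ and stops. This adds at most $E[Z1_{\{\tau\ge N\}}]$ to the loss.

On the event $\{\tau\ge N,\ \min_uc(u)\ge c_0\}$, the total price of $\pi$ is at least $Nc_0$. Hence

$$\mathbb P(\tau\ge N)\le\Gamma^{-2}+\frac{R(\pi)}{Nc_0}\le\Gamma^{-2}\Big(1+\frac{R(\pi)}{r_0}\Big).$$

By Cauchy–Schwarz, the added loss is at most $r_0\sqrt{1+R(\pi)/r_0}\le\sqrt2\,R(\pi)$. ∎

### Proof of Corollary 3.5

(1) Exact linearity was used only in Step 2 of Lemma A.1. Now the standardised error of (7) has a conditional mean whose absolute value is at most

$$\Delta=3\sqrt K\,\max_u|f(u)|/\sigma_T(u),$$

because $1+\|a\|_1\le1+\sqrt{3K}\le3\sqrt K$.

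Given the parameters and the shadow's past, the law of this error is a mixture of laws $N(s,1)$ with $|s|\le\Delta$. It is therefore within $\Delta$ of $N(0,1)$ in total variation. Coupling epoch by epoch, we can make the shadow agree with a true run of $\pi$ except on an event of probability at most $N\,E\Delta\le(N\Gamma_*)^{-2}$.

Since $\tilde C+\tilde D\le NZ_*$, Cauchy–Schwarz gives

$$E[\tilde C+\tilde D]\le R(\pi)+r_0\le2R(\pi).$$

Steps 3 and 4 are unchanged. So (12), and hence the rest of the proof of Theorem 3.3, holds with $2R$ in place of $R$.

(2) Comparing covariances shows that $T$ can be represented as

$$T(u)=E\,T(u)+S\,e^{-|u|^2/2l^2}\sum_{k\in\mathbb N_0^p}\xi_k\frac{u^k}{l^{|k|}\sqrt{k!}},$$

with independent standard normal $\xi_k$. Take as basis functions the mean and the terms with $|k|<j$, so that $K\le j^p+1$. The remainder $f$ satisfies

$$E\max_u|f(u)|\le S\,2^{-j}\sum_{k}\frac{(2/l)^{|k|}}{\sqrt{k!}} .$$

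The series converges and depends only on $p$ and $l$. Hence the condition of part (1) holds for some $j=O(L)$. Since $\Gamma\le\Gamma_*$, we may take $I=O(L)$. Then $I+10K\ln(eIN)=O(L^{p+1})$. ∎

### Proof of Corollary 3.6

Relax the known-cost problem by allowing any previously run control to be accepted. This is Pandora's box with independent values and outside option $B$. Weitzman's index rule [16] solves it exactly, and its optimal loss is at most $W(\bar c,B)$.

Follow that rule. If it selects a control, run that control once more and accept. Otherwise quit. The repeated run at most doubles the price, so this is a $2$-planner.

The indices are computable in polynomial time for finite supports. The pilot needs only Kalman updates and Lemma 3.1. ∎

## C Proofs of the lower bounds

In both constructions $\gamma=1$, $K=d+1$ and $\beta=(1,\xi)$ with $\xi\sim N(0,\mathrm{Id}_d)$. The noise level $\sigma_T\equiv\sigma$ is constant.

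Both use the following observation. If $\hat y$ estimates $y$, and a sign $s$ is chosen opposite to that of $\hat y$, then $sy\le|y-\hat y|$. A run with mean timing $Ssy$ therefore has expected price at most

$$S\,E|y-\hat y|+\sigma.\tag{15}$$

### Proof of Theorem 4.1

Put $\theta=4\varepsilon\le1$ and $L=C/(8\varepsilon)\le1/8$. The controls are $o$, probes $P_i$ and controls $(i,\pm)$, for $1\le i\le d$. Their mean timings are

$$T(o)=0,\qquad T(P_i)=L(1+\xi_i/2),\qquad T(i,\pm)=\pm3\xi_i .$$

Let $\alpha=0$ with probability $1-\theta$, and let $\alpha=i$ with probability $\theta/d$ for each $i$. Every score reading reveals $\alpha$. If $\alpha=0$, then $D\equiv0$. If $\alpha=i$, then $D(i,\pm)=0$ and $D=1$ elsewhere.

The strategy $\pi$ runs $o$ and stops if $\alpha=0$. If $\alpha=i$, it runs $P_i$ to estimate $\xi_i$, and then runs $(i,\pm)$ with the sign opposite to the estimate. Its shortfall is zero. By (15), its expected price is at most $\tfrac32\theta L+o(1)$ as $\sigma\to0$. Fix $\sigma$ so small that $R(\pi)=C(\pi)\le2\theta L=C$.

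Now consider a procedure that ignores scores and has expected price $P$. Call $i$ *touched* if the procedure runs $P_i$ or $(i,\pm)$. Until $i$ is touched, the posterior of $\xi_i$ is its prior. The first run that touches $i$ therefore has conditional expected price at least $L$. So the expected number of touched indices is at most $P/L$.

If $i$ is untouched, then $\bar c(i,\pm)\ge3/\sqrt{2\pi}>1$, and every plan pays at least $1$ on the event $\{\alpha=i\}$. Consequently

$$\theta\Big(1-\frac{P}{dL}\Big)\le E\,W(\bar c,1)\le C+\varepsilon\le\frac\theta2 .$$

This gives $P\ge dL/2=dC/(16\varepsilon)$. ∎

### Proof of Theorem 4.2

We reduce from Subset Sum with $n$ non-negative integers and a target $z$, all below $2^{2n}$. By the sparsification lemma [11] and the standard reduction from 3-SAT, the hypothesis implies that this problem has no bounded-error algorithm running in time $O(2^{\theta n})$, for some $\theta>0$. The integer $r$ is fixed at the end, and $n$ is large in terms of $r$.

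**Step 1: items and primes.** Split the numbers into $r$ blocks of size at most $\lceil n/r\rceil$. An *item* is a block together with a subset of it, and its weight $w(s)$ is the sum of that subset. There are $m\le r2^{\lceil n/r\rceil}$ items. A *solution* is a choice of one item from each block with total weight $z$.

Put $d=2n$, and let $\mathcal P$ consist of the first $3nd^r$ primes.

> $(*)$ If a set of fewer than $d/2$ items contains no solution, then for some $q\in\mathcal P$ no choice of one item per block from that set has total weight congruent to $z$ modulo $q$.

Indeed, there are at most $d^r$ choices. Each total differs from $z$ by a non-zero integer of absolute value below $2^{3n}$, which has fewer than $3n$ prime divisors.

**Step 2: the score model.** A *pattern* for $q$ is a vector $k\in\mathbb Z_q^r$ with $\sum_ik_i\equiv z \pmod q$. The parameter $\alpha$ consists of bits $b$, $b_q$ and $b_{q,k,i}$, drawn uniformly subject to

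$$\bigoplus_{q\in\mathcal P}b_q=b,\qquad\bigoplus_{i=1}^rb_{q,k,i}=b_q\quad\text{for every } q \text{ and every pattern } k \text{ for } q.$$

There are three kinds of control:

- a *probe* $P_s$ for each item $s$;
- two *tasks* $(q,k,s,\pm)$ whenever $k$ is a pattern for $q$, the item $s$ lies in block $i$, and $w(s)\equiv k_i\pmod q$;
- two *guesses* $G_0$ and $G_1$.

A task returns the reading $b_{q,k,i}$. Probes and guesses return the reading $0$. We set $D(G_b)=0$, and $D=d$ for all other controls.

Call a set of tasks *complete* if, for every $q$, it reads all $r$ bits of some pattern. A complete set determines $b$.

While the tasks run so far are incomplete, $b$ is uniform given the history. To see this, take a prime $q$ for which every pattern has an unread bit. Flip $b$, $b_q$ and one unread bit in each pattern for $q$. This is a bijection that preserves the constraints and all the readings.

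**Step 3: the planner.** For known prices, a cheapest complete set has price

$$c_*=\sum_{q}\min_k\sum_{i=1}^r\min\{\bar c(u):u\text{ reads }b_{q,k,i}\},$$

with $\min\emptyset=\infty$. The decision to complete a set is made while $b$ is still uniform. Splitting according to whether a plan completes a set gives

$$W(\bar c,B)=\min\Big\{B,\ \ d+\min_u\bar c(u),\ \ \tfrac d2+\min_j\bar c(G_j),\ \ c_*+\tfrac12\sum_{j=0}^1\min\big(B,d,\bar c(G_j)\big)\Big\}.$$

The four terms are attained by quitting, accepting the cheapest control, guessing blindly, and learning $b$ before making the best final move. This proves assertion 2.

**Step 4: the cost model.** Put $Q=750md$. For each item draw $g_s$ independently and uniformly from $\{1,\dots,Q\}^d$. With probability at least $1-10^{-d/2}$:

> $(**)$ Each $g_s$ is at distance at least $1$ from the span of any fewer than $d/2$ of the other vectors.

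To prove this, fix a subspace of dimension below $d/2$. Its ball of radius $Q\sqrt d$ has a $1$-net of at most $(3Q\sqrt d)^{d/2}$ points. A point of $\{1,\dots,Q\}^d$ within distance $1$ of the subspace is within distance $2$ of the net. A ball of radius $2$ contains at most $5^d$ lattice points. So $g_s$ is that close to the subspace with probability at most $(75\sqrt d/Q)^{d/2}$. A union bound over at most $m^{d/2}$ choices proves the claim.

Put

$$M=Qd,\qquad\kappa=\frac1{8Md},\qquad S=d\,2^{20M^2d^2},\qquad\sigma=\frac{\kappa}{2Sr|\mathcal P|},$$

so that $\|g_s\|\le M$. Define

$$T(P_s)=1+\kappa\,g_s^T\xi,\qquad T(q,k,s,\pm)=\pm S\,g_s^T\xi,\qquad T(G_j)=1 .$$

Every control has expected price at least $1$. With $u^\circ=G_0$ we have $Z\le d+2$, so $\Gamma\le K+1$. This proves assertion 1.

There are $m\,\mathrm{poly}(n)$ controls, and each number has $m^2\,\mathrm{poly}(n)$ bits. The instance therefore has size $2^{3n/r}\mathrm{poly}(n)$, where the polynomial depends on $r$.

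**Step 5: a solution gives a small loss.** Suppose that $s_1,\dots,s_r$ is a solution. Probe these items, at an expected price of at most $2$ each. This estimates each $g_{s_i}^T\xi$ with standard error $\sigma/\kappa$.

For each $q$, take the pattern $k_i=w(s_i)\bmod q$ and run its $r$ tasks with the items $s_i$, choosing signs opposite to the estimates. By (15), all these tasks together have expected price at most $r|\mathcal P|(S\sigma/\kappa+\sigma)\le1$. They determine $b$. Finally run $G_b$, at price at most $2$.

This takes $r+r|\mathcal P|+1\le K^{r+2}$ epochs. Hence $R_N\le2r+3$.

**Step 6: a small loss reveals a solution.** Assume $(**)$ and let $\pi$ be any strategy. Let $\mathcal S$ be the event that its first $d/2-1$ probes, or all its probes if there are fewer, include a solution. We claim that

$$R(\pi)\ge\frac d4\Big(\frac{15}{16}-\mathbb P(\mathcal S)\Big).\tag{16}$$

Let $\mathcal F_j$ contain the first $j$ observations and the strategy's randomisation. Put

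$$\Lambda=\sum_{j<\tau}E[c(u_j)\mid\mathcal F_j]+E[D(u_{\tau-1})\mid\mathcal F_\tau],$$

so that $\Lambda\ge0$ and $E\Lambda=R(\pi)$.

The posterior of $\xi$ is Gaussian. Its mean $\mu_j$ is a martingale with $E\|\mu_j\|^2\le d$. By Doob's inequality, the event $\mathcal E=\{\sup_j\|\mu_j\|\le4\sqrt d\}$ has probability at least $15/16$. On $\mathcal E\setminus\mathcal S$ there are three cases.

1. *At least $d/2$ probes are run.* Each has conditional expected price at least $1-4\kappa M\sqrt d\ge1/2$. So $\Lambda\ge d/4$.

2. *Fewer than $d/2$ probes are run, and some task uses an item not probed before it.* Consider the first such task, with item $s$. All earlier timings depend on $\xi$ only through the vectors of probed items. By $(**)$, the posterior variance of $g_s^T\xi$ is at least $1$. Its posterior mean has absolute value at most $4Md$. The conditional expected price of the task is therefore at least $S\,\mathbb P(\eta_1\ge4Md+1)\ge d$.

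3. *Fewer than $d/2$ probes are run, and every task uses a previously probed item.* By $(*)$ the tasks are incomplete. By Step 2 the conditional expected shortfall is at least $d/2$.

In every case $\Lambda\ge d/4$, which proves (16).

**Step 7: conclusion.** Suppose that an algorithm violates assertion 3. If a solution exists, Step 5 shows that its loss is at most

$$\frac{(d+1)(2r+3)}{100r}\le\frac d{16}.$$

Whenever $(**)$ holds, (16) then gives $\mathbb P(\mathcal S)\ge11/16$.

Simulate the algorithm for ten times its bound on expected running time. Answer "yes" if its first $d/2-1$ probes include a solution, which takes $\mathrm{poly}(n)$ time to check.

It suffices to sample the Gaussian variables to polynomially many digits. Given $\xi$ and the past, each timing has density at most $1/\sigma$. So, with probability $1-o(1)$, rounding changes none of the digits that the algorithm reads.

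A "yes" answer is always correct. If a solution exists, that answer is given with probability at least $11/16-1/10-o(1)>1/2$. The total time is $2^{O(An/r)}\mathrm{poly}(n)$, with an absolute constant in the exponent. For $r$ large in terms of $A$ and $\theta$, this contradicts the hypothesis. ∎
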